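# Sphere-Packing Bounds on the Slope of the ML Decoding Error Probability of General Codes over AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how steep the maximum-likelihood (ML) error curve of a general code can be. Consider any $M\ge2$ equiprobable points in $\mathbb R^n$, with rate $R=(\ln M)/n$ and no assumption on energy or symmetry. Write the error probability at noise variance $\sigma^2$ as $\exp\{-nE_{\rm sp}(\Gamma(\sigma))\}$, where $E_{\rm sp}$ is Shannon's sphere-packing exponent at rate $R$ as a function of the signal-to-noise ratio (SNR). We prove that $\sigma^2\Gamma(\sigma)$ is non-decreasing, exactly and at every length. This is exponentially tight between the Shannon limit and the critical SNR. For fixed $R$ and $n\to\infty$, we also find the least possible SNR gap between two fixed error levels, including its constant. As an application, we obtain a bound of tangential-sphere type that needs only $n$, $M$ and the Euclidean distance spectrum.

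## I. Introduction

The ML error probability of a code over the additive white Gaussian noise (AWGN) channel is usually estimated by comparing Voronoi regions with simpler bodies [2]. The sphere bound [3] uses a ball. The tangential-sphere bound (TSB) [4] and Shannon's lower bound [5] use a circular cone.

Zhuang, Liu and Ma [1] extended the two upper bounds to *general codes*, which need have neither geometrical uniformity nor equal energy. They also studied when the optimal region is independent of the SNR. For binary linear codes, their TSB region is a half-cone with a fixed angle. For general codes no such cone appears, and their TSB depends on the origin through a triangle distance spectrum. This suggests a question. Does a cone still control how the error probability of a general code varies with the SNR, although its Voronoi regions may be bounded and there is no natural apex?

The closest result known to us compares with a ball. Loyka, Kostina and Gagnon [6, Thm. 6] bounded the derivative of the error probability of any constellation in terms of the dimension, with equality for a spherical decision region; see also [7]. Tillich and Zémor [8] bounded the steepness from below, using the minimum distance. Ehrhard's inequality [9] gives dimension-free control of a single convex region, but does not pass to averages over unequal regions. For the minimum mean-square error, the analogue of our main result is the single-crossing property [10].

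We answer the question affirmatively. The relevant cone is fixed by the rate alone. The results are organized as follows.

1. In Sec. II we express the slope of the error curve through an arbitrary vector field, and introduce a map that takes the place of the origin.
2. In Sec. III-A we prove that, at equal error probability, no code has a steeper curve (against SNR in dB) than $\exp\{-nE_{\rm sp}\}$. This is exponentially tight below the critical SNR.
3. In Sec. III-B we show that, for fixed $R$, $\epsilon_1<\epsilon_2$ and $n\to\infty$, the least increase of $\ln\sigma$ that takes a code from error probability $\epsilon_1$ to $\epsilon_2$ is asymptotic to $(Q^{-1}(\epsilon_1)-Q^{-1}(\epsilon_2))/\sqrt{2n\tanh R}$. The ball gives only the lower bound with $\tanh R$ replaced by $1$.
4. In Sec. III-C we derive the distance-spectrum bound. Sec. IV gives numerical values, and Sec. V concludes.

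## II. The Parameterized Slope Identity

### A. General Codes

A general code $\mathcal C(n,M)$ is a set of $M\ge2$ points of $\mathbb R^n$, and $R=(\ln M)/n$. A uniformly chosen codeword $S$ is received as $Y=S+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$. We write $\varphi_\tau$ for the density of $\mathcal N(0,\tau I)$, and $\phi,\Phi,Q$ for the standard normal density, distribution function and tail.

It costs nothing to allow list decoding. A *list family* $\mathcal L$ is a non-empty family of non-empty proper subsets of $\mathcal C$. The decoder outputs a member of $\mathcal L$ and errs if that member misses $S$. The least error probability is

$$P(\sigma)=\frac1M\int H_\sigma(y)\,dy\in(0,1),\qquad H_\sigma(y)=\min_{D\in\mathcal L}\sum_{s\notin D}\varphi_{\sigma^2}(y-s).\tag{1}$$

Let $\mathcal E$ be the error event of the minimizing decoder. ML decoding is the case where $\mathcal L$ consists of the singletons.

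The *slope* is $\sigma P'(\sigma)$. It is unchanged when the code and the noise are scaled together, so we may take $\sigma=1$ when bounding it.

### B. The Sphere-Packing Exponent

Let $\gamma_R=e^{2R}-1$ and $\vartheta=\arcsin e^{-R}$. For $\gamma>\gamma_R$, the sphere-packing exponent [5] is

$$E_{\rm sp}(\gamma)=\frac\gamma2-\frac{G\sqrt\gamma\cos\vartheta}2-\ln(G\sin\vartheta),$$

where $G>1$ solves $G-1/G=\sqrt\gamma\cos\vartheta$. It is the exponent of the probability that $Y$ leaves the cone of half-angle $\vartheta$ around $S$ at SNR $\gamma$. We set $E_{\rm sp}(\gamma)=0$ for $\gamma\le\gamma_R$.

For a parameter $a>0$, define

$$\alpha=\frac{\sinh a}{\sinh(R+a)},\qquad \tau=\frac{\sinh^2(R+a)}{\sinh^2R}.\tag{2}$$

Direct expansion gives

$$1-\alpha e^{-R}=\frac{e^{a}}{\sqrt\tau},\qquad 1-\alpha e^{R}=\frac{e^{-a}}{\sqrt\tau},\qquad \frac1\tau=1+\alpha^2-2\alpha\cosh R.\tag{3}$$

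In particular, $0<\alpha<e^{-R}$.

**Lemma 1.** At $\gamma=\gamma_R\tau$,

$$E_{\rm sp}(\gamma)=\alpha\tau\sinh R-a,\qquad \gamma E_{\rm sp}'(\gamma)=\alpha\tau\sinh R.\tag{4}$$

Hence $E_{\rm sp}$ is an increasing diffeomorphism from $(\gamma_R,\infty)$ onto $(0,\infty)$.

*Proof.* We have $\sqrt\gamma\cos\vartheta=2\sinh(R+a)$, so $G=e^{R+a}$. Substitution gives $E_{\rm sp}=\sinh a\,\sinh(R+a)/\sinh R-a$, which is the first formula. Its derivative in $a$ is $2\sinh a\cosh(R+a)/\sinh R$. Dividing by $d\ln\gamma/da=2\coth(R+a)$ gives the second. ∎

### C. The Slope with a Vector Field

Call a smooth field $v:\mathbb R^n\to\mathbb R^n$ *admissible* if it grows at most linearly and has bounded divergence. With $\sigma=1$, put

$$W_v=\|Z\|^2-n-\langle Z,v(Y)\rangle+\operatorname{div}v(Y).\tag{5}$$

**Proposition 1.** The function $P$ is differentiable, and $P'(1)=\mathbb E[W_v\mathbf 1_{\mathcal E}]$ for every admissible $v$.

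*Proof.* Translates of a Gaussian are linearly independent, so different sets $D$ in (1) give different real-analytic functions of $y$. For each $\sigma$, the minimizer $D(y)$ is therefore unique for almost every $y$. Dominated convergence allows differentiation under the integral, and gives

$$P'(1)=\mathbb E\big[(\|Z\|^2-n)\mathbf 1_{\mathcal E}\big].$$

The function $H_1$ is locally Lipschitz, and almost everywhere $\nabla H_1(y)=-\sum_{s\notin D(y)}(y-s)\varphi_1(y-s)$. Both $H_1$ and its gradient have Gaussian decay. By the divergence theorem,

$$0=\frac1M\int\operatorname{div}(H_1v)\,dy=\mathbb E\big[(\operatorname{div}v(Y)-\langle Z,v(Y)\rangle)\mathbf 1_{\mathcal E}\big].$$

Adding the two identities proves the claim. ∎

The choice $v=0$ leads to the conventional comparison with a ball. The choice $v(y)=y$ gives $W_v=-\langle Z,S\rangle$, a multiple of the radial noise component of [1]. We will replace $y$ by a nonlinear position vector $T(y)$ built from the code.

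### D. A Substitute for the Origin

We use Knothe's triangular map [11], which Rioul [12] applied to entropy inequalities. The bound $t_i\le1$ below is a known Lipschitz property of Gaussian smoothing; see [13].

**Lemma 2.** Let $\tau>0$ and $q(x)=\frac1M\sum_s\varphi_\tau(x-s)$. There is a smooth bijection $T$ of $\mathbb R^n$ with the following properties.

1. $T_i$ depends only on $x_1,\dots,x_i$, and $T(x)-x$ is bounded.
2. The diagonal derivatives $t_i=\partial T_i/\partial x_i$ lie in $(0,1]$.
3. $q(x)=\varphi_\tau(T(x))\prod_it_i(x)$, so $T$ carries $q$ to $\mathcal N(0,\tau I)$.

Consequently, for every $x$ and every codeword $s$,

$$\|T(x)\|^2\le\|x-s\|^2+2\tau\sum_{i=1}^n\big(R+\ln t_i(x)\big).\tag{6}$$

*Proof.* By scaling, take $\tau=1$. Under $q$, the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$ is $\sum_sw_s\phi(x_i-s_i)$. Here the probability weights $w_s$ are smooth functions of the earlier coordinates. Define

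$$\Phi(T_i)=\sum_sw_s\Phi(x_i-s_i).$$

Then $T_i$ lies between the least and the greatest of the numbers $x_i-s_i$, which proves 1. Differentiating,

$$\phi(T_i)\,t_i=\sum_sw_s\phi(x_i-s_i).\tag{7}$$

Thus $t_i>0$, and $T$ can be inverted one coordinate at a time. The product of (7) over $i$ gives 3.

The function $J=\phi\circ\Phi^{-1}$ is concave, since $J''=-1/J$. By Jensen's inequality the right side of (7) is at most $\phi(T_i)$, which proves 2. Finally, (6) follows by taking logarithms in $\varphi_\tau(x-s)\le Mq(x)$. ∎

## III. Bounds for General Codes

### A. The Sphere-Packing Slope Bound

#### 1) An exponential moment

The next proof substitutes $y=x-\alpha T(x)$. This is a nonlinear version of the scaling that replaces a cone by a shifted ball in [14], [15].

**Proposition 2.** For every $\gamma>\gamma_R$ there are $\theta>0$ and an admissible $v$ such that

$$\mathbb E\,e^{\theta W_v}\le\exp\big\{n\big[2\theta\gamma E_{\rm sp}'(\gamma)-E_{\rm sp}(\gamma)\big]\big\}.\tag{8}$$

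*Proof.* Choose $a$ in (2) so that $\gamma=\gamma_R\tau$, and take $T$ from Lemma 2 with this $\tau$. Put

$$\theta=\frac{\alpha(\cosh R-\alpha)}{1-\alpha^2},\qquad b=1-2\theta=\frac1{\tau(1-\alpha^2)},\qquad c=\frac{\alpha^2}{1-\alpha^2},$$

where the second expression for $b$ comes from (3).

The map $\Psi(x)=x-\alpha T(x)$ is triangular, with diagonal derivatives $1-\alpha t_i\ge1-\alpha>0$. It is therefore a diffeomorphism of $\mathbb R^n$, and $\Psi(x)-(1-\alpha)x$ is bounded. Define $v$ by

$$\theta\,v(\Psi(x))=\alpha b\,T(x).$$

The Jacobian matrices are triangular, so

$$\theta\,(\operatorname{div}v)(\Psi(x))=\sum_i\frac{\alpha bt_i}{1-\alpha t_i}.$$

Thus $v$ is admissible.

Fix a codeword $s$ and write $y=\Psi(x)$, $u=x-s$ and $z=y-s=u-\alpha T(x)$. Completing the square and then applying (6),

$$\begin{aligned}-\tfrac12\|z\|^2+\theta\|z\|^2-\theta\langle z,v(y)\rangle&=-\tfrac b2\|u\|^2+\tfrac{b\alpha^2}2\|T(x)\|^2\\&\le-\frac{\|u\|^2}{2\tau}+c\sum_i(R+\ln t_i).\end{aligned}$$

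Since $dy=\prod_i(1-\alpha t_i)\,dx$, it follows that

$$\mathbb E[e^{\theta W_v}\mid S=s]\le\tau^{n/2}e^{-n\theta}\int\varphi_\tau(x-s)\exp\Big\{\sum_i\psi(t_i(x))\Big\}dx,\tag{9}$$

where

$$\psi(t)=\ln(1-\alpha t)+\frac{\alpha bt}{1-\alpha t}+c(R+\ln t).$$

The parameters were chosen so that the derivative factors:

$$(1-\alpha t)^2\,t\,\psi'(t)=(1+c)\alpha^2t^2-2(c+\theta)\alpha t+c=c\,(t-e^{-R})(t-e^{R}).$$

Hence the maximum of $\psi$ on $(0,1]$ is at $t=e^{-R}$. The right side of (9) is then at most $e^{n\Lambda}$, where by (3)

$$\Lambda=\tfrac12\ln\tau-\theta+\psi(e^{-R})=a-\theta+\frac{\alpha(e^{-R}-\alpha)}{1-\alpha^2}=a-b\,\alpha\tau\sinh R.$$

By (4) and $b=1-2\theta$, we have $\Lambda=2\theta\gamma E_{\rm sp}'(\gamma)-E_{\rm sp}(\gamma)$. Averaging over $s$ gives (8). ∎

#### 2) The bound

**Definition 1.** The *equivalent SNR* $\Gamma(\sigma)>\gamma_R$ is defined by $P(\sigma)=\exp\{-nE_{\rm sp}(\Gamma(\sigma))\}$.

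**Theorem 1.** For every general code and every list family, in particular for ML decoding, $\sigma^2\Gamma(\sigma)$ is non-decreasing in $\sigma$.

*Proof.* It suffices to show $\sigma\Gamma'\ge-2\Gamma$, and we may take $\sigma=1$. Apply Proposition 2 with $\gamma=\Gamma(1)$. By Proposition 1 and Jensen's inequality,

$$\theta\,\frac{P'(1)}{P(1)}=\mathbb E[\theta W_v\mid\mathcal E]\le\ln\frac{\mathbb E\,e^{\theta W_v}}{P(1)}\le2n\theta\gamma E_{\rm sp}'(\gamma).$$

Definition 1 gives $P'(1)/P(1)=-nE_{\rm sp}'(\gamma)\Gamma'(1)$. Since $E_{\rm sp}'(\gamma)>0$, we obtain $\Gamma'(1)\ge-2\gamma$. ∎

**Corollary 1.** Let $\gamma_0>\gamma_R$. If $P(\sigma_0)\le e^{-nE_{\rm sp}(\gamma_0)}$, then

$$P(\sigma)\le\exp\{-nE_{\rm sp}(\gamma_0\sigma_0^2/\sigma^2)\}\qquad\text{for all }\sigma\ge\sigma_0.\tag{10}$$

If $P(\sigma_0)\ge e^{-nE_{\rm sp}(\gamma_0)}$, the reverse of (10) holds for all $\sigma\le\sigma_0$.

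*Proof.* Combine Theorem 1 with the monotonicity of $E_{\rm sp}$. ∎

Thus one point of an error curve bounds the curve from above at all lower SNRs, and from below at all higher SNRs. For example, suppose a sequence of codes of fixed positive rate and fixed average power attains a positive sphere-packing exponent at one SNR. Then its error probability vanishes at every SNR above the Shannon limit.

**Corollary 2.** In any dimension, $\sigma\big(\sqrt{\ln M}+\sqrt{\ln(1/P(\sigma))}\big)$ is non-decreasing.

*Proof.* Append zero coordinates, which leaves $P$ unchanged, and let $n\to\infty$. For fixed $k>0$ take $a=kR$. By (2) and (4), $n\gamma/2\to(1+k)^2\ln M$ and $nE_{\rm sp}(\gamma)\to k^2\ln M$. Both quantities are increasing in $k$, so $\sqrt{n\Gamma(\sigma)/2}\to\sqrt{\ln M}+\sqrt{\ln(1/P(\sigma))}$. Now pass to the limit in Theorem 1. ∎

#### 3) Tightness

Let $\gamma_{\rm cr}=4e^{2R}(e^{2R}-1)/(2e^{2R}-1)$, the SNR at which $R$ is the critical rate.

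**Proposition 3.** Fix $R>0$ and $\sigma_0<\sigma_1$ with $\sigma_0^{-2},\sigma_1^{-2}\in(\gamma_R,\gamma_{\rm cr})$. There are codes $\mathcal C(n,\lceil e^{nR}\rceil)$ for which, under ML decoding, $\sigma_k^2\Gamma(\sigma_k)\to1$ for $k=0,1$. Hence the exponent in (10) cannot be increased in this range.

*Proof.* Draw the codewords independently and uniformly from the sphere of radius $\sqrt n$. In this range of SNRs, Shannon [5] proved that the ensemble average of $P(\sigma)$ is at most $\exp\{-nE_{\rm sp}(\sigma^{-2})+o(n)\}$. He also proved that every code on the sphere has $P(\sigma)\ge\exp\{-nE_{\rm sp}(\sigma^{-2})-o(n)\}$. By Markov's inequality, some code has at most three times the average error probability at both noise levels. ∎

### B. The Least Width of the Waterfall

At a fixed error probability, the Jensen step above loses a constant factor. The next theorem removes that loss for fixed rate and large $n$.

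**Theorem 2.** There is an absolute constant $K$ such that, for every general code, every list family and every $\sigma$,

$$\sigma P'(\sigma)\le\sqrt{2n\tanh R}\;\phi\big(Q^{-1}(P(\sigma))\big)+Kn^{1/3}.\tag{11}$$

*Proof.* Take $\sigma=1$ and $T$ from Lemma 2 with $\tau=1$. Put $\kappa=1/\cosh R$, $v=\kappa T$ and $V=2n\tanh R$. Below, $T_i$ and $t_i$ are evaluated at $Y$, so each $T_i$ is standard normal. All implied constants are absolute.

*Step 1: a martingale.* Let $\mathcal F_i$ be generated by $S,Z_1,\dots,Z_i$, and let $\mathbb E_i$ denote expectation given $\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$, the variable $g_i=Z_i-\kappa T_i$ is a function of $Z_i$ with derivative $g_i'=1-\kappa t_i\in(0,1)$. By (5),

$$W_v=\sum_i\Delta_i,\qquad\Delta_i=Z_ig_i-g_i'.$$

Gaussian integration by parts gives $\mathbb E_i\Delta_i=0$ and

$$\nu_i:=\mathbb E_i\Delta_i^2=\mathbb E_i\big[g_i^2+g_i'^2\big]=\mathbb E_i\big[2+\kappa^2T_i^2-4\kappa t_i+\kappa^2t_i^2\big].\tag{12}$$

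Also $|\Delta_i|\le Z_i^2+|Z_iT_i|+1$, so $\mathbb E\nu_i^2\le\mathbb E\Delta_i^4=O(1)$.

*Step 2: its total variance.* The function $\kappa^2t^2-4\kappa t+2\kappa^2\ln t$ has derivative $2\kappa^2(t-e^{-R})(t-e^R)/t$. Its maximum on $(0,1]$ is therefore at $e^{-R}$. Put $\iota_i=(T_i^2-Z_i^2)/2-\ln t_i$. Using $2+\kappa^2(1+e^{-2R})-4\kappa e^{-R}=2\tanh R$, we obtain from (12)

$$\nu_i\le2\tanh R+2\kappa^2(\mathbb E_i\iota_i-R).$$

By (6), $\sum_i\iota_i\le nR$. Writing $V_k=\sum_{i\le k}\nu_i$, we get

$$V_n\le V+2\kappa^2\sum_i(\mathbb E_i\iota_i-\iota_i).\tag{13}$$

By (7), $\iota_i=\ln\phi(Z_i)-\ln q(Y_i\mid Y_1,\dots,Y_{i-1})$. Its derivative in $Z_i$ is $\mathbb E[Z_i\mid Y_1,\dots,Y_i]-Z_i$, which has mean square at most $1$. By the Gaussian Poincaré inequality, each martingale difference in (13) has mean square at most $1$. Hence $\mathbb E(V_n-V)^+\le2\sqrt n$.

*Step 3: comparison with a Gaussian.* We use stopping and Lindeberg replacement, as in the martingale central limit theorem [16]. The indicator $I_i=\mathbf 1\{V_i\le V\}$ is $\mathcal F_{i-1}$-measurable. Let $N_k=\sum_{i\le k}I_i\Delta_i$. Then

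$$\mathbb E(W_v-N_n)^2=\mathbb E\sum_i(1-I_i)\nu_i\le\mathbb E(V_n-V)^++\mathbb E\max_i\nu_i=O(\sqrt n),\tag{14}$$

where we used $\max_i\nu_i\le(\sum_i\nu_i^2)^{1/2}$.

Fix $\lambda\in\mathbb R$ and an independent standard normal $\xi$. The function $F(x,w)=\mathbb E(x+\sqrt w\,\xi-\lambda)^+$ satisfies $F(x,w)\ge(x-\lambda)^+$ and $|\partial_x^3F|\le1/w$. Put $h=n^{2/3}$ and $w_k=V+h-\sum_{i\le k}I_i\nu_i$. Then $w_k\ge h$, and $w_k$ is $\mathcal F_{k-1}$-measurable. Moreover,

$$F(N_{k-1},w_{k-1})=\mathbb E_\xi F\big(N_{k-1}+\sqrt{I_k\nu_k}\,\xi,\;w_k\big).$$

The increments $\sqrt{I_k\nu_k}\,\xi$ and $I_k\Delta_k$ have the same first two conditional moments, and their third absolute moments are $O(1)$. Taylor's theorem therefore gives

$$\mathbb EF(N_k,w_k)\le\mathbb EF(N_{k-1},w_{k-1})+O(1/h).$$

Sum over $k$, and use (14) and $F(0,V+h)\le F(0,V)+\sqrt h$. This yields

$$\mathbb E(W_v-\lambda)^+\le F(0,V)+O(n^{1/3}).$$

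Finally take $\lambda=x\sqrt V$ with $x=Q^{-1}(P(1))$, so that $F(0,V)=\sqrt V\phi(x)-\lambda P(1)$. By Proposition 1, $P'(1)\le\lambda P(1)+\mathbb E(W_v-\lambda)^+$, and (11) follows. ∎

Under ML decoding, $P(\sigma)$ increases strictly from $0$ to $1-1/M$. Let $\sigma(\epsilon)$ denote its inverse.

**Theorem 3.** Fix $R>0$ and $0<\epsilon_1<\epsilon_2<1$. Under ML decoding, with the infimum taken over all general codes $\mathcal C(n,\lceil e^{nR}\rceil)$,

$$\lim_{n\to\infty}\sqrt n\,\inf_{\mathcal C}\ln\frac{\sigma(\epsilon_2)}{\sigma(\epsilon_1)}=\frac{Q^{-1}(\epsilon_1)-Q^{-1}(\epsilon_2)}{\sqrt{2\tanh R}}.\tag{15}$$

*Proof.* Let $V=2n\tanh R$. While $P\in[\epsilon_1,\epsilon_2]$, (11) gives

$$-\frac{d\,Q^{-1}(P)}{d\ln\sigma}\le\sqrt V\,\big(1+O(n^{-1/6})\big),$$

uniformly in the code. This proves the lower bound.

For the upper bound, use the ensemble of Proposition 3. Let $\Theta$ be the angle between $S$ and $Y$. Let $\Omega(\beta)$ be the fraction of the sphere in a cap of half-angle $\beta$. We use three facts from [5]:

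- Every code on the sphere has $P\ge\Pr\{\Theta>\beta_0\}$, where $\Omega(\beta_0)=1/M$.
- The ensemble average of $P$ is at most $\Pr\{\Theta>\beta\}+M\Omega(\beta)$, for every $\beta$.
- $\ln\Omega(\beta)=n\ln\sin\beta+O(\ln n)$, locally uniformly on $(0,\pi/2)$.

Choose $\Omega(\beta)=1/(nM)$. Then both $\beta_0$ and $\beta$ equal $\vartheta+O(n^{-1}\ln n)$, and $\cot\vartheta=\sqrt{\gamma_R}$.

For fixed $x$, let $1/\sigma=\sqrt{\gamma_R}\,e^{x/\sqrt V}$. The variable $\cot\Theta$ is distributed as $(\sqrt n/\sigma+\xi)/\chi_{n-1}$, with $\xi$ standard normal and $\chi_{n-1}$ an independent chi variable. Hence $\sqrt n(\cot\Theta-1/\sigma)$ tends in law to $\mathcal N(0,1+\gamma_R/2)$. Since $\gamma_R/(1+\gamma_R/2)=2\tanh R$, both the lower bound and the bound on the average tend to $Q(x)$.

The excess of $P$ over its lower bound is non-negative and has vanishing mean, so $P\to Q(x)$ in probability. Apply this at $x=Q^{-1}(\epsilon_1)+\eta$ and at $x=Q^{-1}(\epsilon_2)-\eta$, and let $\eta\downarrow0$. ∎

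### C. A Bound of Tangential-Sphere Type without an Origin

#### 1) The bound

As in [1], let $A_\delta$ be the average number of codewords at distance $\delta>0$ from $S$. Partition the distances that occur into groups $j=1,\dots,m$. Let $\delta_j$ be the least distance in group $j$, and let $e^{na_j}$ be the sum of $A_\delta$ over the group. When $a_j>0$, put

$$\sigma_j^2=\frac{\delta_j^2}{8n}\big(\coth a_j+\coth R\big),\qquad\tau_j=\frac{\sinh^2(R+a_j)}{\sinh^2R}.\tag{16}$$

**Theorem 4.** The ML error probability of every general code satisfies $P(\sigma)\le\sum_je^{-nE_j}$, where

$$E_j=\begin{cases}E_{\rm sp}(\gamma_R\sigma_j^2/\sigma^2),&a_j>0\text{ and }\sigma^2\ge\sigma_j^2/\tau_j,\\[2pt]\delta_j^2/(8n\sigma^2)-a_j,&\text{otherwise.}\end{cases}$$

*Proof.* Join two codewords if their distance is in group $j$. Let $\mathcal L_j$ be the family of non-empty independent sets of this graph, and let $P_j$ be its error probability (1).

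The codewords that are strictly closer to $Y$ than all their neighbors almost surely form a member of $\mathcal L_j$. Hence

$$P_j(\sigma)\le e^{na_j}Q\Big(\frac{\delta_j}{2\sigma}\Big)\le\exp\Big\{na_j-\frac{\delta_j^2}{8\sigma^2}\Big\}.\tag{17}$$

Suppose $a_j>0$, and let $\alpha_j$ be given by (2) with $a=a_j$. At $\sigma^2=\sigma_j^2/\tau_j$,

$$\frac{\delta_j^2}{8n\sigma^2}=\frac{\tau_j}{\coth a_j+\coth R}=\alpha_j\tau_j\sinh R.$$

By (4), the right side of (17) then equals $\exp\{-nE_{\rm sp}(\gamma_R\tau_j)\}$. Corollary 1, applied to $\mathcal L_j$, gives $P_j\le e^{-nE_j}$ for all larger $\sigma$. The remaining cases are (17).

The intersection of the $m$ optimal lists contains at most one codeword. It contains $S$ unless one of the lists misses $S$. Since ML decoding is optimal, $P\le\sum_jP_j$. ∎

For $a_j>0$, the exponent $E_j$ is positive exactly when $\sigma<\sigma_j$. Thus $\sigma_j^2$ is the noise threshold of group $j$.

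#### 2) Reduction to binary linear codes

Take signals $\pm1$ and one group for each Hamming weight $d=\omega n$. Then $\delta^2=4\omega n$; suppose that $A_d=e^{na}>1$. The TSB has the same exponent as Divsalar's bound [14], [17], whose threshold for this weight is

$$\sigma_{\rm TSB}^2(\omega)=\frac{\omega}{(1-\omega)(1-e^{-2a})}.$$

The threshold in (16) can be rewritten as

$$\sigma_j^2=(1-\omega)\,\sigma_{\rm TSB}^2(\omega)+\omega/\gamma_R.\tag{18}$$

It is a weighted average of the TSB threshold and the Shannon limit $1/\gamma_R$. It is therefore strictly larger than the TSB threshold whenever the latter falls short of that limit, although Theorem 4 uses no information about energies.

We do not claim that Theorem 4 is tighter than the TSB at short lengths, or tighter than the triangle-spectrum bound of [1] for every code with unequal energies.

## IV. Numerical Results

Take $n=1000$ and rate $1/2$ bit per dimension. Error probabilities $10^{-2}$ and $10^{-12}$ correspond in (4) to $a\approx0.0390$ and $a\approx0.0948$. By Theorem 1, every such code needs at least about $1.24$ dB to pass from one to the other. The comparison with a ball, which is a ratio of chi-square quantiles, gives about $0.86$ dB.

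The table shows the limit (15), converted to dB, for $\epsilon_1=10^{-3}$ and $\epsilon_2=10^{-1}$. The ball gives the lower bound $11.1$ at every rate.

| Rate (bits per dimension) | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| Limit of $\sqrt n\,\times$ least width (dB) | 26.8 | 19.2 | 14.3 | 11.8 |

For the binomial weight spectrum at rate $1/2$, minimizing (18) over $\omega$ gives a threshold of $E_b/N_0\approx0.24$ dB, against $0.31$ dB for the TSB. Bounds that use the binary alphabet [18] reach the binary-input limit of $0.19$ dB for this spectrum.

## V. Conclusions

Shannon's cone limits the slope of the error curve of every general code, with no assumption of equal energy or geometrical uniformity. The comparison with the sphere-packing exponent holds at every length and is exponentially tight between the Shannon limit and the critical SNR. At fixed rate and fixed error levels, random spherical codes have asymptotically the narrowest waterfall of all codes. The comparison also turns the union bound into a bound of tangential-sphere type that needs no triangle spectrum. Above the critical SNR Theorem 1 still holds, but we have not determined whether it is tight there for ML decoding.
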